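# Minimax Estimation of the Mass of a Borel Set in Positron Emission Tomography

Claude

*Autonomous unpublished manuscript*

## Abstract

In an idealized model of positron emission tomography, one observes uniformly oriented lines through $n$ independent points drawn from an arbitrary probability measure $\mu$ on the unit cube. Kuruc showed that, in the plane, the mass of a centered disk cannot be estimated consistently, uniformly in $\mu$. We determine the Borel sets $Q$ for which $\mu(Q)$ can be so estimated.

To each nonempty proper Borel subset $Q$ of the cube we attach an index $\kappa\in[0,1]$, which is described by null sets of lines. The minimax squared error for $\mu(Q)$ lies between $1/[4(1+\sqrt{n\kappa})^2]$ and $5-4\kappa$ times this number. Thus it either equals $1/4$ for every $n$, so that the data are useless in the worst case, or has exact order $n^{-1}$. In the plane, a Borel set of $\sigma$-finite length has the same minimax risk as under direct observation if it is purely unrectifiable, and has risk $1/4$ otherwise. Every value of $\kappa$ occurs for a compact planar set. The risk bounds hold for flats of any dimension, and remain valid when time-of-flight measurements with absolutely continuous errors are added.

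# Chapter 1. Introduction

## 1.1 Overview

In positron emission tomography (PET), the decay of a tracer molecule reveals a randomly oriented line through the site of the decay. A basic quantity to be estimated is the fraction of the tracer that lies in a given region.

Kuruc [Kur94] studied PET with no assumption on the distribution $\mu$ of the tracer. If the sites were observed directly, the mass of any Borel set could be estimated with squared error $O(n^{-1})$. From the lines, he showed, the minimax risk for the mass of a centered disk of radius $\rho<1/2$ stays bounded away from $0$ [Kur94, sec. 6.2]. His proof uses measures on concentric circles.

This leads us to ask: *for which sets can the mass be estimated uniformly in $\mu$, and at what rates?* We answer this for all Borel sets and in all dimensions.

**Definition 1.1.1** Fix integers $1\le m<d$, and let $S=[-1/2,1/2]^d$. Let $\Gamma$ be the set of $m$-dimensional subspaces of $\mathbb R^d$, with its rotation-invariant probability measure $\gamma$. Write $p_V$ for the orthogonal projection onto $V\in\Gamma$. Let
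$$G=\{(V,y):V\in\Gamma,\ y\in V\},$$
and identify $(V,y)$ with the flat $y+V^\perp$. We give $G$ the measure $d\Lambda=d\mathcal H^m(y)\,d\gamma(V)$, where $\mathcal H^m$ is Hausdorff measure. A *null set of flats* is a Borel set $N\subset G$ with $\Lambda(N)=0$.

If $X\sim\mu$ and $V\sim\gamma$ are independent, the law of $(V,p_VX)$ is the (scaled) Radon transform $T\mu$. For a Borel function $g$ on $G$ that is bounded or nonnegative, set
$$T^*g(x)=\int_\Gamma g(V,p_Vx)\,d\gamma(V),\qquad\text{so that}\qquad \int g\,dT\mu=\int T^*g\,d\mu .$$
PET is the case $m=d-1$, and the model of [Kur94] is $d=2$, $m=1$.

**Definition 1.1.2** A *pixel* is a Borel set $Q$ with $\emptyset\ne Q\subsetneq S$. Let $P(A)$ denote the Borel probability measures that give mass $1$ to $A$. The minimax risk of $Q$ is
$$r_n(Q)=\inf_{\hat t}\ \sup_{\mu\in P(S)}E_{(T\mu)^n}\big[\hat t-\mu(Q)\big]^2 ,$$
where $\hat t$ ranges over all estimators, possibly randomized. The constant estimator $1/2$ shows that $r_n(Q)\le1/4$.

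**Definition 1.1.3** Let $s(\mu)$ be the total mass of the part of $T\mu$ that is singular with respect to $\Lambda$. For a nonempty Borel set $A\subset S$ and a pixel $Q$, put
$$c(A)=\inf_{\mu\in P(A)}s(\mu),\qquad \kappa(Q)=\max\{c(Q),\,c(S\setminus Q)\}.$$
We call $\kappa(Q)$ the *index* of $Q$.

If $\mu$ is absolutely continuous, so is $T\mu$. Hence $c(A)=0$ when $A$ has positive volume, and at most one term in the maximum is nonzero.

**Theorem 1.1.4** *Let $Q$ be a pixel with index $\kappa$. For every $n\ge1$,*
$$\frac1{4(1+\sqrt{n\kappa})^2}\ \le\ r_n(Q)\ \le\ \min\left\{\frac14,\ \frac{5-4\kappa}{4(1+\sqrt{n\kappa})^2}\right\}.\tag{1.1}$$
*Moreover, the following are equivalent.*

1. *$r_n(Q)<1/4$ for some $n$.*
2. *$r_n(Q)=O(n^{-1})$.*
3. *There is a bounded Borel function $g$ with $T^*g=1_Q$ at every point of $S$.*
4. *$\kappa>0$.*
5. *For $A=Q$ or for $A=S\setminus Q$, there are a null set of flats $N$ and a number $a>0$ such that, for every $x\in A$, a proportion at least $a$ of the flats through $x$ belong to $N$.*

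With direct observations, the minimax risk for any pixel is $1/[4(1+\sqrt n)^2]$ [HL50]. So (1.1) says that, up to a factor of at most $5$, $n$ tomographic observations are worth $n\kappa$ direct ones. The two sides agree when $\kappa=0$ and when $\kappa=1$.

In chapter 5 we compute the index for large classes of sets. In the plane, a disk, a square and a segment have index $0$, while the four-corner Cantor set has index $1$. In three-dimensional PET, a curve of finite length has index $1$ and a piece of a smooth surface has index $0$. We also construct compact planar sets of every intermediate index.

The mechanism is that an observation falling in a prescribed null set of flats reveals its emission point exactly (chapter 2). The remaining observations can be imitated by a source on the other side of $Q$ (chapter 3). The upper bound is proved in chapter 4. It uses exact knowledge of the observed flats, and we make no claim about blurred or binned data.

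## 1.2 Earlier work

The closest result we know is Kuruc's theorem on the disk, which rests on the modulus of continuity bound of Donoho and Liu [DL91]. Other work on PET treats smooth or bounded densities [JS90, Kur95], or the effect of having finitely many detectors [BR95]. Theorem 1.1.4 concerns the worst case over all of $P(S)$ and makes no assertion about those restricted models.

Our recovery theorem 2.1.1 has two antecedents.

- Tasso [Tas25, thm. 1.2], extending [BGS20], proved that if almost all projections of a given measure are singular, then almost all are injective on sets of full measure. The inverse maps there depend on the measure. An estimator needs a single map that works for every measure.
- For $d=2$, such a map can be obtained by point–line duality from the weak tangent fields of Alberti, Csörnyei and Preiss [ACP05, thm. 4.3].

We give a direct proof for all $d$ and $m$, based on Kaufman's energy argument [Kau68].

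Several other ideas are borrowed. The use of capacitability in section 2.2 is modeled on the duality between moduli and measures in [ADS15]. The first case of proposition 3.1.1 reflects the fact that nontrivial indicator functions do not belong to $H^{1/2}$; see [Bre02]. Our estimator combines inverse probability weighting [HT52] with the shrinkage of [HL50]. Section 5.2 uses Venetian blinds, as in [Fal86], with added $L^2$ control of the projected measures.

## 1.3 Notation

Lebesgue measure is written $|\cdot|$, and $\|\cdot\|_2$ is the norm of $L^2(\Lambda)$. We identify absolutely continuous measures with their densities. The letter $C$ denotes constants depending only on $d$ and $m$. The largest measure below both $\nu$ and $\nu'$ is $\nu\wedge\nu'$. For probability measures, the variational distance $d_v(\nu,\nu')$ equals $1$ minus the mass of $\nu\wedge\nu'$. The compact set $G_0=\{(V,y)\in G:|y|\le d\}$ contains every flat that meets $S$.

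We use three standard theorems.

- **Minimax theorem** [Fan53]. Let $K$ be a compact convex subset of a Hausdorff topological vector space, and let $\mathcal C$ be a convex set. If $F:K\times\mathcal C\to\mathbb R$ is affine in each variable and continuous in the first, then $\inf_{\mathcal C}\max_KF=\max_K\inf_{\mathcal C}F$.
- **Choquet's theorem** [Kec95, thm. 30.13]. Let $\operatorname{Cap}$ be a finite monotone function on all subsets of $S$. Suppose it is continuous along increasing sequences, and that its value on each compact set is the infimum of its values on relatively open supersets. Then its value on each Borel set is the supremum of its values on compact subsets.
- **Mazur's lemma.** If a sequence converges weakly in a Hilbert space, then its limit is a norm limit of finite convex combinations of any tail of the sequence.

# Chapter 2. The Singular Part of the Radon Transform

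Section 2.1 shows that emission points can be recovered on any null set of flats. Section 2.2 expresses $c(A)$ in terms of a single such set.

## 2.1 Recovery of the emission point

**Theorem 2.1.1** *Let $N$ be a null set of flats. There is a Borel map $\Xi:G\to\mathbb R^d$ such that, for every $x\in\mathbb R^d$, we have $\Xi(\ell)=x$ for $T\delta_x$-almost every $\ell\in N$.*

*Proof.* For $i\ge1$, choose an open set $U_i\supset N$ with $\Lambda(U_i)\le4^{-i}$. The function $1_{U_i}$ is the limit, pointwise and in $L^2$, of an increasing sequence of nonnegative functions in $C_c(G)$. Pass to a rapidly convergent subsequence and take differences. This writes $1_{U_i}$ as a sum of nonnegative functions in $C_c(G)$ whose norms add up to at most $2^{1-i}$. Collecting these functions over all $i$ gives a sequence $u_j\ge0$ in $C_c(G)$ with
$$\sum_j\|u_j\|_2<\infty,\qquad \sum_ju_j=\infty\ \text{ on }N .$$

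Let $\mathcal B$ be the countable family of closed balls with rational center and positive rational radius. For each pair of disjoint balls $A,B\in\mathcal B$, split $u_j=v_j+w_j$ by lemma 2.1.2 below. Then $\sum_jT^*v_j$ is finite on $A$, so the set $\{\sum v_j=\infty\}$ is $T\delta_x$-null for every $x\in A$. Attach this set to $A$, and likewise attach $\{\sum w_j=\infty\}$ to $B$. The two sets cover $N$.

Let $Z_A$ be the union of the countably many sets attached to $A$. It is Borel, and
$$T\delta_x(Z_A)=0\quad(x\in A),\qquad\quad N\subset Z_A\cup Z_B\quad(A\cap B=\emptyset).\tag{2.1}$$

Call a ball $A\in\mathcal B$ *admissible* for $\ell\in N$ if $\ell\notin Z_A$. By (2.1), any two balls admissible for $\ell$ intersect. Enumerate $\mathcal B$, and let $\Xi_k(\ell)$ be the center of the first admissible ball of radius less than $1/k$. Put $\Xi_k(\ell)=0$ if there is no such ball or if $\ell\notin N$. Define $\Xi=\lim_k\Xi_k$ where the limit exists, and $\Xi=0$ elsewhere. This map is Borel.

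Now fix $x$. By (2.1), for $T\delta_x$-almost every $\ell\in N$, all balls of $\mathcal B$ that contain $x$ are admissible. For such an $\ell$, every admissible ball meets arbitrarily small balls containing $x$. Being closed, it contains $x$. Hence $|\Xi_k(\ell)-x|<1/k$ for all $k$, and $\Xi(\ell)=x$. $\square$

We now supply the splitting lemma and the estimate on which it rests.

**Lemma 2.1.2** *Let $A,B\subset\mathbb R^d$ be nonempty compact sets at distance $r>0$, and let $0\le u\in C_c(G)$. Then $u=v+w$, where $v$ and $w$ are nonnegative and continuous, and*
$$\max_AT^*v+\max_BT^*w\le Cr^{-m/2}\|u\|_2 .$$

*Proof.* We may assume $u\not\equiv0$. Let $\mathcal C$ be the set of continuous $v$ with $0\le v\le u$. For $(\mu,\mu')\in P(A)\times P(B)$ and $v\in\mathcal C$, put
$$F=\int v\,dT\mu+\int(u-v)\,dT\mu' .$$
Since $T^*$ preserves continuity, $F$ is weakly continuous in $(\mu,\mu')$.

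Fix $(\mu,\mu')$, and let $H$ be a Borel set on which $T\mu\le T\mu'$ and off which $T\mu'\le T\mu$. Approximate $1_H$ in $L^1(T\mu+T\mu')$ by continuous functions $\phi$ with values in $[0,1]$, and take $v=\phi u$. With lemma 2.1.3 below, this gives
$$\inf_{v\in\mathcal C}F\le\int u\,d(T\mu\wedge T\mu')\le Cr^{-m/2}\|u\|_2 .$$
By the minimax theorem, $\inf_v\max_{(\mu,\mu')}F$ obeys the same bound. The inner maximum is $\max_AT^*v+\max_BT^*(u-v)$. Doubling $C$ gives the result. $\square$

**Lemma 2.1.3** *Let $\mu$ and $\mu'$ be probability measures carried by compact sets at distance $r>0$. Then $\nu=T\mu\wedge T\mu'$ is absolutely continuous, and $\|\nu\|_2\le Cr^{-m/2}$.*

*Proof.* Disintegrate $\nu=\int\nu_V\,d\gamma(V)$. By uniqueness of disintegration, $\nu_V\le p_V\mu$ and $\nu_V\le p_V\mu'$ for almost every $V$. We have $\gamma\{V:|p_Vz|\le\epsilon\}\le C\epsilon^m|z|^{-m}$ for $z\neq0$ [Mat95, cor. 3.12]. Therefore
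$$\iint\nu_V(B(y,\epsilon))\,d\nu_V(y)\,d\gamma(V)\le\iint\gamma\{V:|p_V(x-x')|\le\epsilon\}\,d\mu(x)\,d\mu'(x')\le C\epsilon^mr^{-m}.$$
Let $D(V,y)$ be the lower derivative of $\nu_V$ with respect to $\mathcal H^m$ on $V$. Fatou's lemma gives $\int D\,d\nu\le Cr^{-m}$.

A measure whose lower derivative is finite almost everywhere with respect to the measure itself is absolutely continuous, and that derivative is its density [Mat95, thm. 2.12]. Hence $\nu=D\Lambda$ and $\|\nu\|_2^2=\int D\,d\nu\le Cr^{-m}$. $\square$

## 2.2 A geometric formula for the index

The definition of $c(A)$ allows a different null set of flats for each $\mu$. We show that one null set serves for all of them.

**Theorem 2.2.1** *For every nonempty Borel set $A\subset S$,*
$$c(A)=\max_N\ \inf_{x\in A}T^*1_N(x),$$
*where $N$ ranges over the null sets of flats.*

*Proof.* If $N$ is null and $\mu\in P(A)$, then $s(\mu)\ge T\mu(N)\ge\inf_AT^*1_N$. This gives one inequality.

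For the other, we may assume $c(A)>0$. Fix $0<a<c(A)$. For any $E\subset S$, define
$$\operatorname{Cap}(E)=\inf\Big\{\int u\,d\Lambda:\ u:G_0\to[0,1]\text{ is Borel and }T^*u\ge a\text{ on }E\Big\}.$$
Lemma 2.2.2 below shows that Choquet's theorem applies to this function.

Let $K\subset A$ be compact and nonempty, and let $\epsilon>0$. Let $\mathcal C$ be the set of continuous $u:G_0\to[0,1]$ with $\int u\,d\Lambda\le\epsilon$. For $\mu\in P(K)$, there are compact null sets of flats whose $T\mu$-measure is arbitrarily close to $s(\mu)$. Urysohn's lemma then gives
$$\sup_{u\in\mathcal C}\int T^*u\,d\mu\ge s(\mu)\ge c(A)>a .$$
The minimax theorem, applied to $-\int T^*u\,d\mu$, yields one $u\in\mathcal C$ with $T^*u\ge a$ on $K$. Thus $\operatorname{Cap}(K)=0$. By Choquet's theorem, $\operatorname{Cap}(A)=0$.

Choose Borel functions $u_k:G_0\to[0,1]$ with $T^*u_k\ge a$ on $A$ and $\int u_k\,d\Lambda\le2^{-k}$. Let $u=\limsup_k u_k$. The set $N_a=\{u>0\}$ is null. The reverse Fatou inequality gives $T^*1_{N_a}\ge T^*u\ge a$ at every point of $A$. The union of the sets $N_a$ over rational $a\in(0,c(A))$ attains the maximum. $\square$

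**Lemma 2.2.2** *For $0<a<1$, the function $\operatorname{Cap}$ satisfies the hypotheses of Choquet's theorem.*

*Proof.* It is monotone and bounded by $\Lambda(G_0)$.

Let $E_k\uparrow E$. Choose competitors $u_k$ for $E_k$ with $\int u_k\,d\Lambda\le\operatorname{Cap}(E_k)+1/k$. By weak compactness and Mazur's lemma, there are convex combinations $v_k$ of $\{u_j:j\ge k\}$ that converge in $L^2(G_0)$ and almost everywhere. Each $v_k$ is a competitor for $E_k$. Define $v=\limsup_k v_k$ at every point. The reverse Fatou inequality gives $T^*v\ge a$ on $E$, and
$$\int v\,d\Lambda=\lim_k\int v_k\,d\Lambda\le\sup_k\operatorname{Cap}(E_k).$$
This proves continuity along increasing sequences.

Now let $u$ be a competitor for a compact set $K$, and let $0<\epsilon<1$. By the Vitali–Carathéodory theorem, there is a lower semicontinuous $w$ with $u\le w\le1$ and $\int w\,d\Lambda\le\int u\,d\Lambda+\epsilon$. Put $v=(1-\epsilon)w+\epsilon$. Then $T^*v$ is lower semicontinuous on $S$ by Fatou's lemma, and it exceeds $a$ on $K$. So $\{T^*v>a\}$ is a relatively open superset of $K$ with capacity at most $\int u\,d\Lambda+\epsilon+\epsilon\Lambda(G_0)$. $\square$

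# Chapter 3. Lower Bounds on Minimax Risk

In section 3.1 we find measures on opposite sides of $Q$ whose transforms are at distance at most $\kappa(Q)+\epsilon$. In section 3.2 we apply a Bayes argument to their mixtures.

## 3.1 Sources that are hard to distinguish

**Proposition 3.1.1** *Let $Q$ be a pixel and let $\epsilon>0$. There are $\mu_1\in P(Q)$ and $\mu_0\in P(S\setminus Q)$, both carried by one set of diameter at most $\epsilon$, such that*
$$d_v(T\mu_1,T\mu_0)\le\kappa(Q)+\epsilon .$$

*Proof.* **Case 1: $0<|Q|<1$.** The distributional gradient of $1_Q$ does not vanish in the interior of $S$. Nonnegative test functions with small support span all test functions. Hence there are a unit vector $e$ and a smooth function $0\le\chi\le1$ with
$$\beta=\int_Q\partial_e\chi>0,$$
where the support of $\chi$ lies in the interior of $S$ and has diameter less than $\epsilon/2$.

For small $h>0$, let $A_h=\{x\in Q\cap\operatorname{supp}\chi:\ x+he\notin Q\}$. Then
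$$|A_h|\ge\int\chi(x)\big[1_Q(x)-1_Q(x+he)\big]dx=\int_Q\big[\chi(x)-\chi(x-he)\big]dx\ge\beta h/2 .$$
Let $\mu_h\in P(Q)$ be uniform on $A_h$, and let $\mu_h'\in P(S\setminus Q)$ be its translate by $he$. Put $\sigma_h=\mu_h-\mu_h'$.

The Fourier transform of $p_V\sigma_h$ is the restriction of $\hat\sigma_h$ to $V$. Plancherel's theorem and polar coordinates therefore give
$$\|T\sigma_h\|_2^2=C\int_{\mathbb R^d}|\hat\sigma_h(\xi)|^2\,|\xi|^{m-d}\,d\xi .$$
For $|\xi|\le1$, use $|\hat\sigma_h|\le2$. For $|\xi|>1$, use $|\hat\sigma_h|^2\le4\pi h|\xi|\,|\hat\mu_h|^2$ and $m-d\le-1$. We obtain
$$\|T\sigma_h\|_2^2\le C+Ch\int|\hat\mu_h|^2=C+\frac{Ch}{|A_h|}\le C+\frac{2C}{\beta}.$$

If $g\in C(G_0)$, then $T^*g$ is uniformly continuous on $S$, so $\int g\,dT\sigma_h\to0$ as $h\to0$. Thus $T\sigma_h\to0$ weakly in $L^2(G_0)$. By Mazur's lemma, finite convex combinations $\sum_j\alpha_jT\sigma_{h_j}$, with all $h_j$ as small as we like, have arbitrarily small norm in $L^2(G_0)$. They then have arbitrarily small norm in $L^1(G_0)$ as well. Take $\mu_1=\sum\alpha_j\mu_{h_j}$ and $\mu_0=\sum\alpha_j\mu_{h_j}'$.

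**Case 2: $|Q|\in\{0,1\}$.** By symmetry we may assume $|Q|=0$, so that $\kappa(Q)=c(Q)$. Choose $\mu\in P(Q)$ with $s(\mu)<\kappa(Q)+\epsilon/2$.

Partition $S$ into finitely many Borel sets of diameter less than $\min(\epsilon,1)/2$. The function $s$ is additive on positive measures. So the normalized restriction $\mu_1$ of $\mu$ to some piece $B$ satisfies $s(\mu_1)\le s(\mu)$.

For small $\eta$, there is a cube $I_\eta$ of side $\eta$, with a vertex at the origin, such that $B+I_\eta\subset S$. Let $\lambda_\eta$ be uniform on $I_\eta$, and put $\mu_0=\mu_1*\lambda_\eta$. This measure is absolutely continuous, so it belongs to $P(S\setminus Q)$.

Let $f$ be the density of the absolutely continuous part of $T\mu_1$. Then
$$T\mu_0\ge f_\eta\Lambda,\qquad\text{where}\qquad f_\eta(V,y)=\int f(V,y-p_Vz)\,d\lambda_\eta(z).$$
Continuity of translation gives $f_\eta\to f$ in $L^1(\Lambda)$ as $\eta\to0$. Therefore
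$$d_v(T\mu_1,T\mu_0)\le1-\int\min(f,f_\eta)\,d\Lambda\longrightarrow s(\mu_1).$$
Any sufficiently small $\eta$ will do. $\square$

## 3.2 The lower bound

**Theorem 3.2.1** *Every pixel satisfies the lower bound in* (1.1).

*Proof.* Take $\mu_1$ and $\mu_0$ from proposition 3.1.1. The mixture $t\mu_1+(1-t)\mu_0$ gives mass $t$ to $Q$. Apply lemma 3.2.2 below with $\nu_i=T\mu_i$ and $\rho=\min\{1,\kappa+\epsilon\}$, and let $\epsilon\to0$. $\square$

**Lemma 3.2.2** *Let $\nu_0$ and $\nu_1$ be probability measures with $d_v(\nu_0,\nu_1)\le\rho$, where $0<\rho\le1$. Given $n$ independent observations from $t\nu_1+(1-t)\nu_0$, every estimator of $t\in[0,1]$ has maximum squared-error risk at least $1/[4(1+\sqrt{n\rho})^2]$.*

*Proof.* Write $\nu_i=(1-\rho)\alpha+\rho\beta_i$, where $\alpha,\beta_0,\beta_1$ are probability measures. When $\rho<1$, take $\alpha$ to be $\nu_0\wedge\nu_1$, normalized.

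An observation can be generated by choosing one of $\alpha,\beta_1,\beta_0$, with probabilities $1-\rho$, $\rho t$, $\rho(1-t)$, and then sampling from it. Revealing these choices cannot increase the Bayes risk, and the choices are then sufficient for $t$. They amount to $K$ Bernoulli$(t)$ trials, where $K\sim\operatorname{Bin}(n,\rho)$ is independent of $t$.

Give $t$ the Beta$(w/2,w/2)$ prior, with $w=\sqrt{n\rho}$. Given $K$, the expected posterior variance is $w/[4(w+1)(w+K)]$. This is convex in $K$, and $EK=w^2$. By Jensen's inequality, the Bayes risk is at least $1/[4(1+w)^2]$. $\square$

**Proposition 3.2.3** (Time of flight) *Suppose that each observation $(V,p_VX)$ is accompanied by $p_{V^\perp}(X+Z)$. Here $Z$ is independent of $(V,X)$ and has a fixed density on $\mathbb R^d$. Then the minimax risk of every pixel still satisfies* (1.1), *with the same index.*

*Proof.* The upper bound, proved in chapter 4, persists because the extra data may be ignored.

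Let $\omega(\epsilon)$ be the supremum, over $|z|\le\epsilon$, of the variational distance between the laws of $Z$ and $Z+z$. Then $\omega(\epsilon)\to0$ as $\epsilon\to0$. Take $\mu_0$ and $\mu_1$ from proposition 3.1.1, and a point $x_0$ of the small set that carries them.

Under either measure, replacing $p_{V^\perp}(X+Z)$ by $p_{V^\perp}(x_0+Z)$ changes the law of one observation by at most $\omega(\epsilon)$. After this replacement, the observation is a fixed randomization of $(V,p_VX)$. So the two original laws are at distance at most $\kappa+\epsilon+2\omega(\epsilon)$. Apply lemma 3.2.2 and let $\epsilon\to0$. $\square$

# Chapter 4. Upper Bounds on Minimax Risk

We combine the two theorems of chapter 2 to build an estimator, and then finish the proof of theorem 1.1.4.

## 4.1 Pixels of positive index

**Theorem 4.1.1** *If $\kappa=\kappa(Q)>0$, then $1_Q=T^*g$ everywhere on $S$ for some bounded Borel function $g$, and*
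$$r_n(Q)\le\frac{5-4\kappa}{4(1+\sqrt{n\kappa})^2}.$$

*Proof.* Both assertions are unchanged when $Q$ is replaced by $S\setminus Q$. So assume $\kappa=c(Q)$. Theorem 2.2.1 gives a null set of flats $N$ for which the Borel function $q=T^*1_N$ is at least $\kappa$ on $Q$. Let $\Xi$ be the map of theorem 2.1.1 for $N$, and define
$$g(\ell)=\begin{cases}1/q(\Xi(\ell))&\text{if }\ell\in N\text{ and }\Xi(\ell)\in Q,\\0&\text{otherwise.}\end{cases}$$
Then $0\le g\le1/\kappa$.

If $x\notin Q$, then $g=0$ almost everywhere with respect to $T\delta_x$. If $x\in Q$, then $g=1_N/q(x)$ almost everywhere with respect to $T\delta_x$. Hence $T^*g=1_Q$ at every point of $S$.

Fix $\mu\in P(S)$ and write $t=\mu(Q)$. Under $T\mu$, the function $g$ has mean $t$ and variance at most
$$\frac t\kappa-t^2=\frac{t(1-t)+(1-\kappa)t^2}{\kappa}.$$
Let $\bar g$ be the sample mean of $g$ over the $n$ observations, and put
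$$\hat t=\frac{\sqrt{n\kappa}\,\bar g+1/2}{1+\sqrt{n\kappa}} .$$
Adding the variance and the squared bias gives
$$E(\hat t-t)^2\le\frac{t(1-t)+(1-\kappa)t^2+(t-1/2)^2}{(1+\sqrt{n\kappa})^2}=\frac{1/4+(1-\kappa)t^2}{(1+\sqrt{n\kappa})^2}.$$
Since $t\le1$, the result follows. $\square$

## 4.2 The dichotomy

*Proof of theorem 1.1.4.* The bounds (1.1) follow from theorems 3.2.1 and 4.1.1 and the inequality $r_n\le1/4$.

Theorem 4.1.1 shows that (4) implies (3). The sample mean of $g$ shows that (3) implies (2), and (2) plainly implies (1). The lower bound in (1.1) shows that (1) implies (4). Finally, (4) and (5) are equivalent by theorem 2.2.1. $\square$

# Chapter 5. Computation of the Index

Section 5.1 relates the index to dimension and rectifiability. Section 5.2 shows that every value in $[0,1]$ occurs.

## 5.1 Sets of index zero or one

A Borel set is *purely $m$-unrectifiable* if it meets every $m$-dimensional $C^1$ submanifold in an $\mathcal H^m$-null set.

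**Theorem 5.1.1** *Let $Q$ be a pixel.*

*(a) Suppose that each of $Q$ and $S\setminus Q$ either has Hausdorff dimension greater than $m$ or fails to be purely $m$-unrectifiable. Then $r_n(Q)=1/4$ for all $n$. In particular, this holds whenever $0<|Q|<1$.*

*(b) Suppose that $Q$ has $\sigma$-finite $\mathcal H^m$ measure. Then, for all $n$,*
$$r_n(Q)=\begin{cases}1/[4(1+\sqrt n)^2]&\text{if }Q\text{ is purely }m\text{-unrectifiable},\\ 1/4&\text{otherwise.}\end{cases}$$

*Proof.* (a) A Borel set of dimension greater than $m$ carries a probability measure of finite $m$-energy. Almost all projections of such a measure are absolutely continuous [Mat95, thms. 8.9, 9.7]. So $c=0$ for the set.

Suppose instead that the set meets an $m$-dimensional $C^1$ submanifold $M$ in positive measure. Let $\mu$ be normalized $\mathcal H^m$ on a compact part of the intersection that has positive measure. For each $x\in M$, the map $p_V$ is injective on the tangent space at $x$ for almost every $V$. By Fubini's theorem, for almost every $V$ the Jacobian of $p_V|_M$ is positive $\mu$-almost everywhere. The area formula then makes $p_V\mu$ absolutely continuous, and again $c=0$.

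Thus $\kappa(Q)=0$, and (1.1) applies.

(b) The complement of $Q$ in $S$ has dimension $d>m$, so the second alternative follows from (a).

If $Q$ is purely $m$-unrectifiable, apply the Besicovitch–Federer theorem [Mat95, thm. 18.1] to countably many pieces of finite measure. It gives $\mathcal H^m(p_VQ)=0$ for almost every $V$. Each $\mu\in P(Q)$ is carried by a $\sigma$-compact subset of $Q$. The flats meeting that subset form a $\sigma$-compact null set, which carries $T\mu$. Hence $\kappa(Q)=1$, and the two sides of (1.1) coincide. $\square$

## 5.2 Sets of intermediate index

In this section $d=2$ and $m=1$. Identify $\Gamma$ with $\mathbb R/\pi\mathbb Z$, and let $p_\theta$ be the projection onto the line spanned by $(\cos\theta,\sin\theta)$.

**Theorem 5.2.1** *For each $b\in(0,1)$, there is a compact pixel $Q$ with $\kappa(Q)=b$ and $nr_n(Q)\to1/(4b)$.*

A segment and a point supply the indices $0$ and $1$. The theorem also shows that the lower bound in (1.1) is asymptotically attained for every intermediate index.

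**Definition 5.2.2** Fix $E=[0,\pi b]\subset\Gamma$. A segment has *type* $\theta$ if $p_\theta$ maps it to a point. A *blind* is a finite convex combination of uniform distributions on nondegenerate segments with types in $E$. It is *level* if all the types are $0$.

For a nonempty compact set $F\subset\Gamma\setminus E$, let $\|\sigma\|_F$ be the $L^2(\Lambda)$ norm of $T\sigma$ over the lines with $\theta\in F$. This is finite when $\sigma$ is a blind or a difference of blinds.

*Proof of theorem 5.2.1.* Choose nonempty compact sets $F_1\subset F_2\subset\cdots$ in $\Gamma\setminus E$ whose interiors exhaust $\Gamma\setminus E$. Let $O_0$ be the open disk of radius $1/2$ about the origin, and let $\mu_0$ be a level blind supported in $O_0$.

Repeated use of lemma 5.2.3 below gives level blinds $\mu_j$, supported in open sets $O_j$, such that
$$\overline{O_j}\subset O_{j-1},\qquad\|\mu_j-\mu_{j-1}\|_{F_j}<2^{-j},\qquad|p_\theta\overline{O_j}|<2^{-j}\quad(\theta\in E).$$
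Let $Q=\bigcap_{j\ge1}\overline{O_j}$, and let $\mu\in P(Q)$ be a weak limit point of the $\mu_j$.

Over each $F_k$, the densities of the $T\mu_j$ converge in $L^2$. Hence $T\mu$ is absolutely continuous over $\Gamma\setminus E$, and $s(\mu)\le\gamma(E)=b$.

On the other hand, $N=\{(\theta,p_\theta x):\theta\in E,\ x\in Q\}$ is a compact null set of lines, and $T^*1_N=b$ on $Q$. Thus $c(Q)=b$. Since $|Q|=0$, we have $\kappa(Q)=b$.

To find the constant, take $\Xi$ for this $N$ and put
$$g=\frac12+\frac1b\Big[1_N\cdot(1_Q\circ\Xi)-\frac12\,1_E(\theta)\Big].$$
For every $x\in S$, we have $T^*g(x)=1_Q(x)$ and $T^*[(g-\frac12)^2](x)=1/(4b)$. The sample mean of $g$ therefore has risk at most $1/(4nb)$. The lower bound in (1.1) completes the proof. $\square$

The following lemma provides the inductive step.

**Lemma 5.2.3** *Let $\mu$ be a level blind supported in a bounded open set $O$. Let $F\subset\Gamma\setminus E$ be nonempty and compact, and let $\epsilon>0$. Then there is a level blind $\mu'$, supported in an open set $O'$ with $\overline{O'}\subset O$, such that*
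$$\|\mu'-\mu\|_F<\epsilon,\qquad|p_\theta\overline{O'}|<\epsilon\quad\text{for all }\theta\in E .$$

*Proof.* Let $L$ be the sum of the lengths of the segments of $\mu$, and let $D$ be their largest ratio of mass to length. Let $q>0$ be the minimum of $|\sin(\phi-\theta)|$ over $\phi\in F$ and $\theta\in E$. Fix $0<\delta\le q$.

**One move.** Take a segment of mass $w$, length $l$ and type $\theta\in E$. Cut it into $M$ equal pieces. Rotate each piece about its midpoint to type $\theta'\in E$, where $|\theta-\theta'|\le\delta$. This move preserves $L$ and $D$, and it displaces each point by at most $l/M$. Let $\sigma$ be the resulting change in the measure.

For $\phi\in F$, put $a=|\sin(\phi-\theta)|$ and $a'=|\sin(\phi-\theta')|$. Then $|a-a'|\le\delta$ and $a'\le2a$. Under $p_\phi$, the old and new positions of one piece map to concentric intervals of lengths $al/M$ and $a'l/M$. The difference of their densities has squared $L^2$ norm
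$$\Big(\frac wM\Big)^2\,\Big|\frac M{al}-\frac M{a'l}\Big|\le\frac{Dw\delta}{Mq^2}.$$
The centers of the intervals are $al/M$ apart. So almost every point lies in the supports of at most two of these $M$ differences. It follows that
$$\|\sigma\|_F^2\le2Dw\delta/q^2,$$
uniformly in $M$.

As $M\to\infty$, the measure $\sigma$ tends weakly to $0$. Together with the uniform bound, this shows that $T\sigma\to0$ weakly in $L^2$ over $F$. Its inner product with the transform of the current blind therefore tends to $0$. For large $M$, the move increases $\|\cdot\|_F^2$ by at most $3Dw\delta/q^2$.

A *round* consists of making such a move on each current segment in turn. A round increases $\|\cdot\|_F^2$ by at most $3D\delta/q^2$.

**One sweep.** For a large integer $J$, put $\delta=\pi b/J$. Perform $2J$ rounds, taking the common type through
$$0,\ \delta,\ \dots,\ J\delta,\ (J-1)\delta,\ \dots,\ 0 .$$
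The result is a level blind $\mu^J$ with
$$\|\mu^J\|_F^2\le\|\mu\|_F^2+6\pi D/q^2 .\tag{5.1}$$
We take each $M$ so large that the total displacement of every point is at most $1/J$. We also control the supports, as follows.

Put $W_0=O$. After round $k$, where $1\le k\le J$, the support is a finite union of segments of type $k\delta$ with total length at most $L$. It therefore has an open neighborhood $W_k$, with $\overline{W_k}\subset W_{k-1}$, such that
$$|p_\theta\overline{W_k}|\le2L\delta\qquad\text{whenever }|\theta-k\delta|\le\delta .$$
In every move, take $M$ so large that the support stays in the most recently chosen $W_k$. Then $O^J=W_J$ contains the support of $\mu^J$, its closure lies in $O$, and
$$|p_\theta\overline{O^J}|\le2\pi L/J\qquad(\theta\in E).\tag{5.2}$$

**Averaging.** As $J\to\infty$, we have $\mu^J\to\mu$ weakly. By (5.1), $T\mu^J\to T\mu$ weakly in $L^2$ over $F$. Choose $j_0$ so large that all $J\ge2^{j_0}$ are allowed and $\sum_{j\ge j_0}2\pi L2^{-j}<\epsilon$.

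Mazur's lemma gives a finite convex combination $\mu'$ of the blinds $\mu^{J}$, with $J=2^j$ and $j\ge j_0$, such that $\|\mu'-\mu\|_F<\epsilon$. Let $O'$ be the union of the corresponding sets $O^J$. The bound on its projections follows from (5.2). $\square$

**Remark 5.2.4** The sizes of the projections of a set do not determine whether its mass can be estimated. The set of theorem 5.2.1 has projections of positive length for almost every $\theta\notin E$. A suitable finite union of its rotations about the origin therefore has projections of positive length in almost every direction, as a segment does. Yet the union has index $b$, because additivity of $s$ gives $c(A\cup B)=\min\{c(A),c(B)\}$.

**Remark 5.2.5** For a general pixel with $0<\kappa<1$, we have determined $r_n(Q)$ only up to the factor $5-4\kappa$ in (1.1).
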